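# Sharp exponents for pathwise turnpike and dissipativity bounds in stochastic optimal control with nonconvex costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In stochastic linear-quadratic control, a near-optimal process is away from the stationary path with probability above $\eta$ at only $O(1/\eta)$ time instants. We study how this bound changes when a Lipschitz function is added to the state cost. We assume a controllable linear system with nonzero system matrix, nondegenerate Gaussian noise and positive definite weights. For scalar systems the bound $O(1/\eta^2)$ always holds, and a double-well cost attains it. In any dimension, if the optimal feedback is regular and its linearization is stable in some moment, the sharp exponent is $\max\{1,2/p_*\}$, where $p_*$ is the supremum of the stable moments. Every exponent in $[1,2]$ occurs on the line, and every exponent in $[1,\infty)$ occurs in the plane.

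## I. INTRODUCTION

A turnpike theorem limits the time that a near-optimal solution can spend away from a distinguished one. For stochastic optimal control problems (OCPs), the comparison can be made between distributions or, more strongly, between paths driven by the same noise. Schießl, Ou, Faulwasser, Baumann and Grüne [1] proved a pathwise result for linear-quadratic problems. If a control costs at most $\delta$ more than the optimal stationary process, then the squared distance between the two reaches $\varepsilon$ with probability above $\eta$ at no more than
$$\frac{\delta+C}{\varepsilon\eta}$$
time instants. Their proof uses a dissipation inequality whose right-hand side is linear in the mean-square distance.

The result was extended to linear cost terms and non-Gaussian noise in [2]. For nonlinear problems, [3] derives turnpike properties from strict dissipativity with an unspecified rate, and [4] applies these properties to predictive control. For controlled diffusions with nonconvex costs, Conforti [5] proves an exponential turnpike theorem for the distributions of optimal solutions. To our knowledge, it has not been determined whether the pathwise rate of [1] survives for nonconvex costs, or what replaces it.

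We answer this question for Lipschitz perturbations of the state cost, under the standing assumptions of Section II. The factor $1/\eta$ becomes $1/\eta^{\kappa}$, and we find the *turnpike exponent* $\kappa$ by matching upper and lower bounds. There are three main results.

- Suppose that the optimal feedback is regular (Definition 3) and that some moment of its linearization decays exponentially. Then $\kappa=\max\{1,2/p_*\}$, where $p_*$ is the supremum of the decaying moments (Theorem 1). Thus the bound of [1] holds if $p_*>2$ and fails if $p_*<2$.
- Every scalar problem satisfies the bound $C(\delta+1)/(\varepsilon\eta)^2$ for $\varepsilon\eta\le1$. The order $\eta^{-2}$ is attained whenever the optimal feedback is discontinuous. If the derivative of the perturbation has limits at $\pm\infty$, we determine $\kappa$ in all remaining cases (Theorem 2).
- Each scalar system realizes every $\kappa\in[1,2]$, and one fixed planar system realizes every $\kappa\in[1,\infty)$ (Theorem 3).

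Two earlier lines of work suggest such power laws. Zeros of moment Lyapunov exponents govern the tails of random recursions [6] and the separation of trajectories under common noise [7], [8]. An exponent 2 for near-optimal solutions was proved by Aldous, Bordenave and Lelarge [9] for a combinatorial problem over random data. Our lower bound for discontinuous feedbacks uses their idea of reversing nearly tied decisions.

Section II states the problem and defines the exponent. Section III constructs the stationary pair and studies synchronization of the optimal closed loop. Section IV proves the upper and lower bounds, Section V gives the examples, and Section VI concludes.

## II. SETTING AND PRELIMINARIES

### A. Problem formulation

We consider
$$X(k+1)=AX(k)+BU(k)+W(k),\qquad X(0)=X_0, \tag{1}$$
with states in $\mathbb R^n$. Throughout, $(A,B)$ is controllable, $A\neq0$, and $B$ has full column rank. Given a filtration $(\mathcal F_k)$ with $\mathcal F_0$ atomless, the noise $W(k)\sim\mathcal N(0,\Sigma_W)$, $\Sigma_W>0$, is $\mathcal F_{k+1}$-measurable and independent of $\mathcal F_k$. We require $X_0\in L^2(\mathcal F_0)$ and $U(k)\in L^2(\mathcal F_k)$.

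For $Q,R>0$ and a globally Lipschitz function $g:\mathbb R^n\to\mathbb R$, the cost is
$$\ell(X,U)=\mathbb E\big[X^TQX+g(X)+U^TRU\big],\qquad J_N(X_0,U)=\sum_{k=0}^{N-1}\ell(X(k),U(k)).$$

Let $P>0$ solve the algebraic Riccati equation for $g=0$, and put
$$\tilde R=R+B^TPB,\qquad K=-\tilde R^{-1}B^TPA,\qquad A_K=A+BK=(I+BR^{-1}B^TP)^{-1}A\ne0.$$
On $\mathbb R^n$ we use the norm $|x|=(x^TPx)^{1/2}$, or the absolute value if $n=1$. Then $\theta_0:=\|A_K\|<1$, and we set $\theta_1=(1+\theta_0)/2$. Constants $c,C>0$ and $\theta\in(0,1)$ may change from line to line. They never depend on the time, the horizon or the control.

### B. Orders of dissipativity and turnpike

A *stationary pair* $(X^s,U^s)$ is a solution of (1) whose joint distribution does not depend on $k$. We write $\ell^s$ for its stage cost, $\tilde X=X-X^s$ and $\tilde U=U-U^s$. For fixed $X_0$, the largest possible number of exceptional instants is
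$$\mathcal E(\delta,\varepsilon,\eta)=\sup\ \#\Big\{k<N:\ \mathbb P\big(|(\tilde X(k),\tilde U(k))|^2\ge\varepsilon\big)>\eta\Big\},$$
where the supremum is over all $N$ and $U$ with $J_N(X_0,U)\le N\ell^s+\delta$.

**Definition 1.** The OCP is *strictly dissipative of order* $r\ge1$ at $(X^s,U^s)$ if there are $c>0$ and functions $\lambda(k,\cdot):L^2(\mathcal F_k)\to[0,\infty)$ such that
$$\ell(X,U)-\ell^s+\lambda(k,X)-\lambda(k+1,AX+BU+W(k))\ge c\min\{s,s^r\} \tag{2}$$
for all $k$ and all $X,U\in L^2(\mathcal F_k)$, where $s=\mathbb E|(X-X^s(k),U-U^s(k))|^2$.

For $g=0$, [1, Lemma 6] gives order one. The counting argument of [1, Theorems 2 and 3] applies to every order.

**Lemma 1.** Strict dissipativity of order $r$ implies
$$\mathcal E(\delta,\varepsilon,\eta)\le\frac{\delta+\lambda(0,X_0)}{c\,(\varepsilon\eta)^r}\qquad\text{whenever }\varepsilon\eta\le1 .$$

*Proof.* At an exceptional instant, $s>\varepsilon\eta$ by Markov's inequality. Sum (2) over $k<N$. ∎

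**Definition 2.** The OCP has a *lower bound of order* $r>0$ if for each $X_0$ there are $\varepsilon,c,\delta_0,\eta_0>0$ such that
$$\mathcal E(\delta,\varepsilon,\eta)\ge\big\lfloor c(\delta-\delta_0)\eta^{-r}\big\rfloor\qquad\text{for all }\delta>\delta_0,\ 0<\eta\le\eta_0 .$$
It has *turnpike exponent* $\kappa$ if it is strictly dissipative of every order $r>\kappa$ and has a lower bound of every order $r<\kappa$.

By Lemma 1, the exponent $\kappa$ is then optimal both in the dissipation inequality and in the turnpike bound.

## III. STATIONARY SOLUTIONS AND SYNCHRONIZATION

For a Lipschitz function $h$, put
$$\bar h(y)=\mathbb E\,h(y+W),\qquad F_h(z)=\min_w\{w^T\tilde Rw+\bar h(z+Bw)\}.$$
The function $\bar h$ is real analytic, and each of its derivatives of positive order is bounded.

**Lemma 2.** There are a Lipschitz function $h$ and a constant $c_0\in\mathbb R$ with
$$h(x)+c_0=g(x)+F_h(A_Kx)\qquad\text{for all }x. \tag{3}$$

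*Proof.* We have $\operatorname{Lip}F_h\le\operatorname{Lip}h$. Comparison with $w=0$ shows that all minimizers satisfy $|w|\le C\operatorname{Lip}h$. The functions with $h(0)=0$ and $\operatorname{Lip}h\le\operatorname{Lip}g/(1-\theta_0)$ form a compact convex set for locally uniform convergence. The right-hand side of (3), minus its value at zero, maps this set continuously into itself. The Schauder–Tychonoff theorem gives a fixed point. ∎

Fix such an $h$ and write $F=F_h$. Choose a Borel minimizer $w(z)$, and define
$$\pi(x)=Kx+w(A_Kx),\qquad T(x)=Ax+B\pi(x),\qquad V(x)=x^TPx+h(x).$$
Since $T(x)-A_Kx$ is bounded, there is $L\ge1$ with
$$|T(x)-T(x')|\le\theta_0|x-x'|+C\le\theta_1\max\{L,|x-x'|\}. \tag{4}$$

The price of deviating from $\pi$ is the *gap*
$$\Delta(x,u)=(u-Kx)^T\tilde R(u-Kx)+\bar h(Ax+Bu)-F(A_Kx)\ge0 .$$
With $v=u-\pi(x)$, the bounds on the derivatives of $\bar h$ give
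$$c|v|^2-C\le\Delta(x,u)\le C|v|^2. \tag{5}$$

It is convenient to observe the closed loop just before the noise is added. This gives the Markov chain
$$Y_{k+1}=T(Y_k+W(k)). \tag{6}$$
It is Feller, and its second moments are bounded in $k$. The Krylov–Bogolyubov argument therefore gives an invariant law with finite second moment. Let $X^s(0)\in L^2(\mathcal F_0)$ have this law convolved with $\mathcal N(0,\Sigma_W)$, and let $U^s=\pi(X^s)$. This is the stationary pair used below.

Completing the square and using (3) and stationarity, we get $\ell^s=c_0+\operatorname{tr}(P\Sigma_W)$ and
$$J_N(X_0,U)-N\ell^s=\sum_{k<N}D_k+\mathbb EV(X_0)-\mathbb EV(X(N)),\qquad D_k:=\mathbb E\Delta(X(k),U(k)). \tag{7}$$

**Definition 3.** The OCP is *regular* if $\tilde R+\frac12B^T\nabla^2\bar h(y)B>0$ for all $y$, and $\nabla^2\bar h(y)\to0$ as $|y|\to\infty$.

In a regular problem, $\Delta\ge c|v|^2$. Differentiating the optimality condition gives
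$$DT(x)=M(T(x)),\qquad M(y)=\big(I+\tfrac12B\tilde R^{-1}B^T\nabla^2\bar h(y)\big)^{-1}A_K. \tag{8}$$
The function $M$ is continuous and tends to $A_K$ at infinity.

Scalar problems can be treated without regularity. For $n=1$ put $\sigma^2=\Sigma_W$, $\rho=\tilde R/B^2$ and $\varphi(y)=\rho y^2+\bar h(y)$. Then $T(x)$ minimizes $\varphi(y)-2\rho A_Kxy$. Adding two optimality inequalities shows that
$$A_K(x-x')(y-y')\ge0\quad\text{for any minimizers }y\text{ at }x\text{ and }y'\text{ at }x'. \tag{9}$$
In particular, $T$ is monotone. We say that $g$ has *affine tails* if $g'$ has essential limits at $\pm\infty$.

**Lemma 3.** Let $n=1$.

(i) If $\varphi''\ge0$, then $T(x)=(\varphi')^{-1}(2\rho A_Kx)$ is a homeomorphism. Otherwise there are two minimizers at some point, and $T$ is discontinuous.

(ii) If $g$ has affine tails, then $\bar h''(y)\to0$ as $|y|\to\infty$.

*Proof.* (i) If $\varphi''\ge0$, analyticity and quadratic growth make $\varphi'$ an increasing bijection. Conversely, suppose that all minimizers are unique. Then $T$ is continuous, and it is onto because $T(x)-A_Kx$ is bounded. Every $y$ is thus a minimizer, so $\varphi''\ge0$. Two minimizers at one point force a jump by (9).

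(ii) The envelope theorem applied to (3) gives $h'(x)=g'(x)+A_K\bar h'(T(x))$ almost everywhere. Let $X^x$ be the closed-loop state started at $x$. Iteration yields
$$h'(x)=\sum_{k\ge0}A_K^k\,\mathbb E\,g'(X^x(k)). \tag{10}$$
For fixed $k$, the difference $X^x(k)-A_K^kx$ is bounded by a random variable that does not depend on $x$. Hence $h'$ has limits at $\pm\infty$, and $\bar h''(y)=\sigma^{-2}\mathbb E[Wh'(y+W)]\to0$. ∎

Suppose that $n=1$, $g$ has affine tails and $T$ is continuous. Then the zero set $Z$ of $\varphi''$ is finite. Let $m_z-1$ be the order of the zero $z$, and let $m=\max_z m_z$, with $m=1$ if $Z=\emptyset$. The integer $m$ is odd, and $m=1$ is the regular case. Formula (8) holds whenever $T(x)\notin Z$, with $M=2\rho A_K/\varphi''$.

We call these scalar problems, and all regular problems, *linearizable*. For regular problems we put $Z=\emptyset$. Writing $\mathbb E_y$ for the chain (6) started at $y$, define
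$$M_k=M(Y_k)\cdots M(Y_1),\qquad\Gamma_k(p)=\sup_y\mathbb E_y\|M_k\|^p,\qquad\Lambda(p)=\limsup_{k\to\infty}\frac{\log\Gamma_k(p)}k .$$
Thus $\Lambda$ is the moment Lyapunov exponent of the optimal closed loop. Its threshold is
$$p_*=\sup\{p>0:\Lambda(p)<0\},\qquad\sup\emptyset:=0 .$$

The sequence $\Gamma_k(p)$ is submultiplicative. By Hölder's inequality, $\Lambda(p)/p$ is nondecreasing and $\log\Gamma_k$ is convex in $p$. Consequently,
$$p_*>0\quad\Longrightarrow\quad\Lambda<0\text{ on }(0,p_*)\ \text{ and }\ \Lambda>0\text{ on }(p_*,\infty). \tag{11}$$

Let $Y,Y'$ solve (6) with the same noise, and put $\xi_k=Y'_k-Y_k$. The next two lemmas establish the synchronization estimate
$$\mathbb E|\xi_k|^p\le C\theta^k|\xi_0|^p\quad\text{for all }k\text{ and all deterministic }Y_0,Y_0'. \tag{12}$$

**Lemma 4.** In a regular problem, (12) holds for $0<p<p_*$.

*Proof.* We use a truncated distance, as in the weak Harris theorem of [10]. By (8),
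$$\xi_{k+1}=\Big(\int_0^1M\big(T(Y_k+W(k)+\tau\xi_k)\big)\,d\tau\Big)\xi_k. \tag{13}$$
Choose $j$ with $\Gamma_j(p)\le1/4$. The map $T$ is Lipschitz, and $M$ is bounded and uniformly continuous. So there is $a\in(0,L]$ such that $\mathbb E|\xi_j|^p\le\frac12|\xi_0|^p$ whenever $|\xi_0|\le a$. For $\psi(\xi)=\min\{1,|\xi/a|^p\}$ we therefore always have $\mathbb E\psi(\xi_j)\le\psi(\xi_0)$, with an additional factor $\frac12$ if $|\xi_0|\le a$. The same then holds at every positive multiple of $j$.

By (4), the region $|\xi|\le L$ is invariant. In this region, (13) gives $|\xi_{k+1}|\le\theta_1|\xi_k|$ whenever $Y_{k+1}$ lies outside a fixed large ball. The conditional probability of this event is bounded below, because $Y_{k+1}-A_KY_k$ differs from the nonzero Gaussian vector $A_KW(k)$ by a bounded amount.

Choose a multiple $i$ of $j$ with $\theta_1^iL\le2^{-1/p}a$. Then $\psi(\xi_i)\le\frac12$ with probability at least some $\gamma>0$. Hence
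$$\mathbb E\psi(\xi_i)\le(1-\gamma/2)\psi(\xi_0)\qquad\text{for }|\xi_0|\le L.$$
Since $\psi(\xi)$ is comparable to $|\xi|^p$ in this region and $T$ is Lipschitz, iteration proves (12) there. If $|\xi_0|>L$, use $|\xi_k|\le\max\{L,\theta_1^k|\xi_0|\}$ up to the first $k$ with $\theta_1^k|\xi_0|\le L$, and the preceding case afterwards. ∎

**Lemma 5.** In every scalar problem, (12) holds with $p=1$. If the problem is linearizable, then $p_*>1$ and (12) holds for $1\le p<p_*$. If moreover $m\ge3$, then $p_*\le m/(m-1)$.

*Proof.* We adapt the seminorm argument of [11]. Put
$$\mathcal Pf(x)=\mathbb Ef(T(x)+W),\qquad[f]=\sup_{x\ne x'}\frac{|f(x)-f(x')|}{1+\beta|x-x'|},\qquad t=|x-x'|.$$
If $t\le L$, the laws of $T(x)+W$ and $T(x')+W$ have total variation distance at most $1-2\gamma$, for a fixed $\gamma>0$. Choose $\beta=\gamma/(L+2\mathbb E|W|)$. A maximal coupling gives
$$|\mathcal Pf(x)-\mathcal Pf(x')|\le[f]\big(1-2\gamma+\beta(L+2\mathbb E|W|)\big)=(1-\gamma)[f].$$
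If $t>L$, using the same noise gives the bound $[f](1+\beta\theta_1t)$. Together these estimates yield $[\mathcal Pf]\le\theta[f]$.

Let $f_k=\mathcal P^k\mathrm{id}$. Then $\mathbb E_yY_k=\bar f_k(y)$, and
$$|\bar f_k'(y)|=\sigma^{-2}\big|\mathbb E[W(f_k(y+W)-f_k(y))]\big|\le C\theta^k .$$
Since $T$ is monotone, $\xi_k$ is either nonnegative for all noise realizations or nonpositive for all of them. Thus $\mathbb E|\xi_k|=|\mathbb E\xi_k|\le C\theta^k|\xi_0|$.

In the linearizable case, Fatou's lemma now gives $\Lambda(1)<0$. Near $T^{-1}(z)$, $z\in Z$, the derivative $|T'(x)|$ is comparable to $|x-T^{-1}(z)|^{-1+1/m_z}$. It is bounded elsewhere, and bounded away from zero everywhere. Hence $\Gamma_1(p)<\infty$ if $p(m-1)<m$, and all $\Gamma_k(p)$ are infinite otherwise. Together with convexity, this proves both bounds on $p_*$.

For $1\le p<p_*$ we therefore have $\Gamma_k(p)\le C\theta^k$. The map $Y_0\mapsto Y_k$ is a homeomorphism, with continuous derivative $M_k$ outside a finite set. Integrating this derivative and applying Minkowski's inequality proves (12). ∎

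## IV. STOCHASTIC DISSIPATIVITY AND THE TURNPIKE EXPONENT

### A. Upper bounds

We first ask how large a deviation from $\pi$ a small expected gap allows. Let $X=Y+W$, with $Y\in L^2$ independent of $W\sim\mathcal N(0,\Sigma_W)$, and let $U\in L^2$ be arbitrary. We seek the uniform estimate
$$\mathbb E|U-\pi(X)|^p\le CD^{1/r}\qquad\text{whenever }D:=\mathbb E\Delta(X,U)\le1. \tag{14}$$

**Lemma 6.** Estimate (14) holds

(i) in regular problems, for $0<p\le2$ and $r=2/p$;

(ii) in all scalar problems, for $p=1$ and $r=2$;

(iii) in linearizable scalar problems with $m\ge3$, for $1\le p<2$, $p\ne\frac{2m}{2m-1}$, and $r=\max\{\frac2p,\frac{2m+1}{m+p}\}$.

*Proof.* Part (i) follows from $\Delta\ge c|v|^2$ and Jensen's inequality.

(ii) Let $z=A_Kx$ and $y=Ax+Bu$. Inserting $y$ and $T(x)$ into the minimizations at $z+t$ and $z-t$ gives
$$F(z+t)\le F(z)+\Delta-2\rho t(y-z)+\rho t^2,\qquad F(z-t)\le F(z)+2\rho t(T(x)-z)+\rho t^2 .$$
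Add these inequalities and use both signs of $t$. For $t>0$ we obtain
$$2\rho t|Bv|\le\Delta+2\rho t^2-\big(F(z+t)+F(z-t)-2F(z)\big).$$
Since $F$ is Lipschitz and $A_K\ne0$, the function $z\mapsto\mathbb EF(z+A_KW)$ has a bounded second derivative. Taking expectations gives $t\,\mathbb E|v|\le C(D+t^2)$. Now optimize over $t$.

(iii) Taylor's formula gives
$$\Delta=(Bv)^2\int_0^1(1-\tau)\varphi''(T(x)+\tau Bv)\,d\tau,$$
and $\varphi''(y)$ is comparable to $\min_{z\in Z}\min\{1,|y-z|\}^{m_z-1}$.

Let $b=1/(8\#Z)$. For each $z\in Z$, the inequality
$$|T(x)+\tau Bv-z|\ge b\max\{|T(x)-z|,|Bv|\}$$
fails on a subset of $\tau\in[0,\frac12]$ of measure at most $2b$. So it holds for all $z$ simultaneously on a set of measure at least $\frac14$. Put $d(x)=\min\{1,\operatorname{dist}(x,T^{-1}Z)\}^{1/m}$. Since $\min\{1,|T(x)-z|\}^{m_z}\ge c\,d^m$ and $m_z\le m$, we conclude that
$$\Delta\ge c\,v^2\max\big\{d,\min\{1,|v|\}\big\}^{m-1}.$$
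The density of $X$ is uniformly bounded, so $\mathbb P(d(X)\le s)\le Cs^m$.

We may assume $D>0$. Take $s=D^{1/(2m+1)}$. Then
$$\mathbb E[|v|^p;\,|v|>s]\le CDs^{p-m-1}=Cs^{m+p},\qquad\mathbb E[|v|^p;\,|v|\le s,\ d\le s]\le Cs^{m+p}.$$
With $q=(m-1)p/(2-p)\ne m$, Hölder's inequality gives
$$\mathbb E[|v|^p;\,d>s]\le CD^{p/2}\,\mathbb E[d^{-q};\,d>s]^{1-p/2}\le CD^{p/2}(1+s^{m-q})^{1-p/2}\le C(D^{p/2}+s^{m+p}).$$
The three estimates imply (14). ∎

We now combine synchronization with the gap estimate.

**Lemma 7.** If (12) and (14) hold for some $p\in(0,2]$ and $r\ge1$, then the OCP is strictly dissipative of order $r$.

*Proof.* We first show that
$$J_N(X_0,U)-N\ell^s\ge c\sum_{k<N}D_k-C. \tag{15}$$
Since $Q,R>0$, (5) gives constants $c_1\in(0,1]$ and $C_1$ with
$$\ell(X(k),U(k))-\ell^s\ge c_1D_k+c_1\mathbb E|X(k)|^2-C_1.$$
If $c_1\mathbb E|X(k)|^2\ge C_1$ for all $k<N$, summation proves (15). Otherwise let $j<N$ be the last index at which this fails. Apply (7) to the first $j$ stages and the displayed inequality to the others. This proves (15), because $V$ is bounded below and $\mathbb EV(X(j))\le C$.

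Next put $d_0=1+\mathbb E|X_0|^2+D_0$ and $d_j=D_j$ for $j\ge1$. Let $Y^{[j]}$ solve (6) from time $j$ with initial value $AX(j)+BU(j)$, and let $Y^{[-1]}_k=T(X^s(k))$. Then
$$\tilde X(k+1)=\sum_{j=0}^k\big(Y^{[j]}_k-Y_k^{[j-1]}\big).$$
For $j\ge1$, the $j$th difference equals $B(U(j)-\pi(X(j)))$ at time $j$. Its $p$th moment at that time is at most $C(d_j^{1/r}+d_j)$, by (14) if $d_j\le1$ and by (5) otherwise. The same bound holds for $j=0$ by (5). Applying (12) conditionally on $\mathcal F_j$ yields
$$\mathbb E|\tilde X(k+1)|^p\le C\sum_{j\le k}\theta^{k-j}(d_j^{1/r}+d_j).$$
Here we used subadditivity for $p\le1$, and Minkowski's and Jensen's inequalities for $p>1$.

To pass to second moments, note that (4) and (5) give $|\tilde X(k)|\le C+\zeta_k$, where
$$\zeta_k=\theta_0^k|\tilde X(0)|+C\sum_{j<k}\theta_0^{k-1-j}\Delta(X(j),U(j))^{1/2}.$$
Distinguishing whether $|\tilde X(k)|\le2C$ shows that $|\tilde X(k)|^2\le C'|\tilde X(k)|^p+4\zeta_k^2$. Moreover, $B\tilde U(k)=\tilde X(k+1)-A\tilde X(k)$. Hence $s_k=\mathbb E|(\tilde X(k),\tilde U(k))|^2$ satisfies
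$$s_k\le s_k'+s_k'',\qquad s_k'=C\sum_{j\le k}\theta^{k-j}d_j^{1/r},\qquad s_k''=C\sum_{j\le k}\theta^{k-j}d_j .$$
We have $\min\{s_k,s_k^r\}\le(2s_k')^r+2s_k''$. Young's convolution inequality and (15) therefore give
$$c\sum_{k<N}\min\{s_k,s_k^r\}\le J_N(X_0,U)-N\ell^s+C(1+\mathbb E|X_0|^2).$$

The same estimate holds from any initial time. Thus the available storage in the sense of Willems [12],
$$\lambda(k,X)=\sup_{N\ge k,\ U}\ \sum_{j=k}^{N-1}\Big(c\min\{s_j,s_j^r\}-\ell(X(j),U(j))+\ell^s\Big),\qquad X(k)=X,$$
is finite and nonnegative. Fixing the first control in this supremum proves (2). ∎

### B. Lower bounds

A perturbation of size $s$ costs $O(s^2)$. If $\Lambda(p)>0$, the optimal feedback amplifies it to a fixed size with probability at least of order $s^p$, at no further cost. The next lemma proves this without any irreducibility assumption. The reduction to irreducible blocks follows the treatment of matrix pressure in [13].

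**Lemma 8.** Let the OCP be linearizable and let $\Lambda(p)>0$. Then there are an open ball $\mathcal O\supset Z$ meeting $T(\mathbb R^n)$, a unit vector $e$, and constants $\varepsilon_0\in(0,1]$, $c>0$ with the following property. If $(Y_0,Y_0')$ is independent of the noise and $\xi_0\in\{0,se\}$ for some $s\in(0,\varepsilon_0)$, then
$$\sup_k\mathbb P(|\xi_k|\ge\varepsilon_0)\ge c\,s^p\,\mathbb P(Y_0\in\mathcal O,\ \xi_0\ne0).$$

*Proof.* **Step 1: a growing block.** Take a maximal chain of subspaces invariant under all $M(y)$, $y\in T(\mathbb R^n)\setminus Z$. In an adapted orthonormal basis, these matrices are block triangular, and each family of diagonal blocks is irreducible.

If $n=1$, there is one block. If $n\ge2$, then $M$ is bounded. Each block of $M_k$ is then a sum of $O(k^n)$ terms, each consisting of at most $n$ runs of diagonal blocks separated by bounded factors. By the Markov property and $\Lambda(p)>0$, there is in either case a diagonal block $\hat M$ for which $\sup_y\mathbb E_y\|\hat M_k\|^p$ is not polynomially bounded.

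Let $d$ be the size of this block and $\Pi$ the orthogonal projection onto its coordinates. Let $E$ be the first subspace of the chain containing the range of $\Pi$. Then $\Pi M(y)=\hat M(y)\Pi$ on $E$. Let $e$ be any unit vector in the range of $\Pi$.

Choose $\mathcal O$ so large that $\|M\|\le1$ outside it. Under $\mathbb P_y$, the variable $Y_1$ is a fixed function of $A_K(y+W)$, which is a nondegenerate Gaussian vector on the range of $A_K$. The event $Y_1\in\mathcal O$ confines this vector to a bounded set. Comparing densities gives a continuous function $\omega:\mathbb R^n\to(0,1]$ with
$$\omega(y)\,\mathbb P_0(Y_1\in S)\le\mathbb P_y(Y_1\in S)\le C\,\mathbb P_0(Y_1\in S)\qquad\text{for Borel sets }S\subset\mathcal O. \tag{16}$$
Put $z_k=\mathbb E_0[\|\hat M_k\|^p;\,Y_1,Y_k\in\mathcal O]$. Splitting at the first and last visits to $\mathcal O$ gives
$$\sup_y\mathbb E_y\|\hat M_k\|^p\le1+Ck\sum_{j\le k}z_j.$$
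Hence $\sup_kz_k=\infty$.

**Step 2: growth in every direction of the block.** By irreducibility, the images of a unit vector $u\in\mathbb R^d$ under products of at most $d-1$ matrices $\hat M(y)$ span $\mathbb R^d$. Also, the support of $(Y_1,\dots,Y_j)$ contains $T(\mathbb R^n)^j$. Therefore, with $\hat M_0=I$, the continuous function
$$(y,u,G)\mapsto\sum_{j=0}^{d-1}\mathbb E_y\big[\omega(Y_j)\,|G\hat M_ju|^p\big]$$
has a positive minimum over $y\in\overline{\mathcal O}$, $|u|=1$ and $d\times d$ matrices $G$ with $\|G\|=1$. The Markov property at time $j$, (16) and Fubini's theorem give
$$\sum_{j=0}^{d-1}\mathbb E_y\big[|\hat M_{k+j}u|^p;\,Y_{k+j}\in\mathcal O\big]\ge cz_k\qquad(y\in\overline{\mathcal O},\ |u|=1).$$
Fix $k$ such that the right-hand side exceeds $2d$.

**Step 3: nonlinear differences.** There is $\varepsilon_0\in(0,1]$ such that
$$\sum_{j=0}^{d-1}\mathbb E\big[|\Pi\xi_{k+j}|^p;\,Y_{k+j}\in\mathcal O\big]\ge2d\,|\Pi\xi_0|^p \tag{17}$$
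for all deterministic $Y_0\in\mathcal O$ and $\xi_0\in E$ with $|\xi_0|<\varepsilon_0$.

Otherwise (17) fails along a sequence with $Y_0\to y$, $\xi_0\to0$ and $\Pi\xi_0/|\Pi\xi_0|\to u$. The chain from $y$ almost surely avoids $Z$ at positive times. By (13), $\xi_t$ stays in $E$ and $\Pi\xi_t/|\Pi\xi_0|\to\hat M_tu$ almost surely. Since $\mathcal O$ is open, Fatou's lemma contradicts Step 2.

**Step 4: escape.** For initial values as in the statement, put
$$a_t=\mathbb E\big[|\Pi\xi_t|^p;\,Y_t\in\mathcal O,\ |\xi_t|<\varepsilon_0\big],\qquad a=\sup_ta_t<\infty,\qquad b=\sup_t\mathbb P(|\xi_t|\ge\varepsilon_0).$$
By (4), $|\xi_t|\le L$ for all $t$. Applying (17) at time $t$ gives $2d\,a_t\le d(a+L^pb)$. Hence $a_0\le a\le L^pb$, which is the assertion. ∎

Repeating cheap perturbations produces many exceptional instants.

**Lemma 9.** The OCP has a lower bound of order

(a) $1$, always;

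(b) $2/p$, if it is linearizable and $\Lambda(p)>0$;

(c) $(2m+1)/(m+p)$, if it is scalar and linearizable with $m\ge3$ and $\Lambda(p)>0$;

(d) $2$, if it is scalar and $T$ is discontinuous.

*Proof.* All controls below have $|U(k)-\pi(X(k))|$ bounded by one fixed constant. For fixed $X_0$, their states have uniformly bounded second moments. Since Gaussian noise is added in the last step, the densities of $X(k)$, $k\ge1$, are uniformly bounded above and, on each compact set, uniformly bounded below.

Suppose that the control has been chosen before some time $k\ge1$. We compare two continuations. The first applies $\pi$. The second makes a perturbation depending on a small $s>0$ and then applies $\pi$. In each case we find $\alpha,\beta,\varepsilon_0>0$ such that the total expected gap is at most $Cs^\alpha$, while at some deterministic time $k'>k$ the two states are at least $\varepsilon_0$ apart with probability at least $cs^\beta$.

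(a) Add a fixed nonzero input on an event of probability $s$ determined by $X(k)$. This gives $(\alpha,\beta)=(1,1)$.

(b) By controllability, choose $u_j$ with $\sum_{j<n}A^{n-1-j}Bu_j=e$. At time $k+j$, $j<n$, apply the input of the first continuation plus $su_j$. The deviation from $\pi$ is $O(s)$. This is immediate for $n=1$, and for $n\ge2$ it holds because $\pi$ is Lipschitz. After these steps, the two values of $AX+BU$ differ by $se$, and the first lies in $\mathcal O$ with probability bounded below. Lemma 8 and (5) give $(\alpha,\beta)=(2,p)$.

(c) Choose $z\in Z$ with $m_z=m$. Add $se/B$ to the input only if $|T(X(k))-z|\le s$. This event has probability comparable to $s^m$, and on it the gap is $O(s^{m+1})$. Lemma 8 gives $(\alpha,\beta)=(2m+1,m+p)$.

(d) Let $y_-<y_+$ be two minimizers at $x_0$. By (9), $T\ge y_+$ on one side of $x_0$. If $X(k)$ lies on that side within distance $s$, choose the input so that $AX(k)+BU(k)=y_-$. The gap of this choice is locally Lipschitz in the state and vanishes at $x_0$, so it is $O(s)$. This gives $(\alpha,\beta)=(2,1)$.

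Now choose $s$ with $cs^\beta=3\eta$. By the triangle inequality, at least one of the two continuations satisfies
$$\mathbb P\big(|X(k')-X^s(k')|\ge\varepsilon_0/2\big)>\eta.$$
Adopt that continuation up to time $k'$ and repeat. Each round gives a new exceptional instant for $\varepsilon=\varepsilon_0^2/4$ and adds at most $C\eta^{\alpha/\beta}$ to $\sum D_k$. By (7), with $\delta_0=1+\mathbb EV(X_0)-\inf V$, the budget $\delta$ allows $\lfloor c(\delta-\delta_0)\eta^{-\alpha/\beta}\rfloor$ rounds. ∎

**Remark 1.** These controls depend only on current and past states, as required in [1]. The proof uses no property of the paths of $X^s$. The lower bounds therefore hold against every reference process, so another choice of turnpike cannot improve them.

### C. The exponent

The upper and lower bounds now match.

**Theorem 1.** A regular OCP with $p_*>0$ has turnpike exponent
$$\kappa=\max\{1,\,2/p_*\}.$$
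If $p_*>2$, it is strictly dissipative of order one.

*Proof.* Lemmas 4, 6(i) and 7 give dissipativity of order $2/p$ for every $p\le2$ with $0<p<p_*$, and hence of every larger order. Lemma 9(a),(b) and (11) give lower bounds of order $1$ and of order $2/p$ for every $p>p_*$. ∎

For $0<p_*<2$, the optimal closed loop still synchronizes exponentially by Lemma 4. The bound of [1] fails because a near-optimal control can exploit rare periods of expansion.

**Theorem 2.** Let $n=1$.

(i) For every Lipschitz $g$, the OCP is strictly dissipative of order two. In particular, for each $X_0$ there is $C$ such that
$$\mathcal E(\delta,\varepsilon,\eta)\le\frac{C(\delta+1)}{(\varepsilon\eta)^2}\qquad\text{for }\varepsilon\eta\le1.$$

(ii) If the optimal feedback $\pi$ is discontinuous, the OCP has a lower bound of order two, and $\kappa=2$.

(iii) If $\pi$ is continuous and $g$ has affine tails, then
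$$\kappa=\max\Big\{1,\ \frac2{p_*},\ \frac{2m+1}{m+p_*}\Big\}<2 .$$

*Proof.* Part (i) follows from Lemmas 5, 6(ii), 7 and 1. Part (ii) then follows from Lemma 9(d).

In (iii), Lemma 5 gives $p_*>1$, so the maximum is less than two. If $m=1$, the third term never exceeds the larger of the first two, and Theorem 1 applies. If $m\ge3$, then $p_*\le3/2$. Let $p\uparrow p_*$ in Lemmas 5, 6(iii) and 7, and let $p\downarrow p_*$ in Lemma 9(b),(c). ∎

## V. EXAMPLES

### A. A double well

We keep the system and the weights of the numerical example in [1], and replace its single well by two:
$$X(k+1)=1.2X(k)+U(k)+W(k),\qquad W(k)\sim\mathcal N(0,10),$$
$$\ell(X,U)=\mathbb E\big[(|X|-40)^2+5U^2\big].$$
Here $g(x)=1600-80|x|$, $P=1.6+\sqrt{7.56}$, $2\rho=2(5+P)<18.7$ and $A_K>0$. Since $g'$ is nonincreasing and $T$ is nondecreasing, every term of (10) is nonincreasing in $x$. Consequently,
$$\bar h''(0)=\tfrac1{10}\mathbb E[Wh'(W)]\le\tfrac1{10}\mathbb E[Wg'(W)]=-8\sqrt{20/\pi}<-20 ,$$
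where $\pi$ in this line is the circle constant. Thus $\varphi''(0)<0$, and the feedback is discontinuous by Lemma 3.

By Theorem 2, for fixed $X_0$ and fixed sufficiently small $\varepsilon$,
$$c\,\delta/\eta^{2}\le\mathcal E(\delta,\varepsilon,\eta)\le C\,\delta/\eta^{2}\qquad\text{for all large }\delta\text{ and small }\eta.$$
For the original quadratic cost, the exact order is $\delta/\eta$, by [1] and Lemma 9(a).

### B. All exponents occur

**Theorem 3.** (i) For any scalar data $A,B,Q,R,\Sigma_W$ as in Section II and any $\kappa\in[1,2]$, there is a Lipschitz $g$ with affine tails and turnpike exponent $\kappa$.

(ii) Let
$$A=\begin{pmatrix}0&1\\0&0\end{pmatrix},\qquad B=\begin{pmatrix}0\\1\end{pmatrix},\qquad Q=\Sigma_W=I,\qquad R=1.$$
For any $\kappa\in[1,\infty)$, there is a bounded, smooth, Lipschitz $g$ for which the OCP is regular and has turnpike exponent $\kappa$.

*Proof.* Any Lipschitz $h$ solves (3) for $g=h-F_h(A_K\,\cdot)$, so we may prescribe $h$. By Fourier transformation, a polynomial times a plane wave times a Gaussian density of covariance $2\Sigma_W$ equals $\bar f$ for some Schwartz function $f$.

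We use two families of regular problems, each with a parameter $t$. In both, $T$ and $M$ depend continuously on $t$ in the supremum norm, and $\mathcal O$ and $\omega$ in (16) can be chosen independently of $t$. In both, $\Lambda_t$ is the growth rate of a block $\hat M$ of size one. For such families, two sets of parameters are open.

- The set $\{t:\Lambda_t(p)<0\}$ is open. Indeed, its condition is equivalent to $\Gamma_k(p)<1$ for some $k$, and $\Gamma_k(p)$ is continuous in $t$.
- The set $\{t:\Lambda_t(p)>0\}$ is open. With $c_2=\inf_{\mathcal O}\omega$, (16) gives $z_{k+j}\ge c_2z_kz_j$. Together with Step 1 of Lemma 8, this shows that $\Lambda_t(p)>0$ if and only if $c_2z_k>1$ for some $k$. By Fatou's lemma, $z_k$ is lower semicontinuous in $t$.

Put $p_0=2/\kappa$. If $\Lambda_t(p_0)$ takes both signs on an interval, it therefore vanishes for some $t$. If $p_*>0$ for this $t$, then $p_*=p_0$ by (11), and Theorem 1 gives the exponent $\kappa$.

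(i) For an integer $j\ge1$, let
$$\chi(y)=e^{-y^2/(4\sigma^2)}\sum_{i<j}\frac1{i!}\Big(\frac{y^2}{4\sigma^2}\Big)^i .$$
Then $\chi>0$, and $1-\chi$ is positive except for a zero of order $2j$ at the origin. Choose an even $h$ with $h''$ Schwartz and $\bar h''=-2\rho t\chi$, so that $\varphi''=2\rho(1-t\chi)$. Since $g'=h'-A_K\bar h'\circ T$, the function $g$ has affine tails. The choice $t=0$ gives $\kappa=1$, and $t>1$ gives $\kappa=2$.

For $1<\kappa<2$, choose $j$ with $(2j+1)/(2j)\le p_0$. For $0\le t<1$, the problem is regular and $p_*>1$. At $t=0$ we have $\Lambda_0(p_0)=p_0\log|A_K|<0$. At $t=1$ we have $m=2j+1$, so $z_1=\infty$ for $p=p_0$. By Fatou's lemma, $z_1\to\infty$ as $t\uparrow1$. Hence $\Lambda_t(p_0)>0$ for some $t<1$, as required.

(ii) Here $P=\operatorname{diag}(1,2)$, $K=0$ and $\tilde R=3$. For a large frequency $\nu$, prescribe
$$\bar h(y)=-6\,\Phi(y_1)H(y_2),\qquad\Phi(x)=\frac t\nu\sin(\nu x)e^{-x^2/4},\qquad H(x)=xe^{-x^2/4}.$$
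For bounded $t$ and large $\nu$, the problem is regular, because $\tilde R+\frac12\partial_2^2\bar h=3(1-\Phi H'')>0$. The resulting $g$ is bounded, smooth and Lipschitz.

We have $T(x)=(x_2,f(x_2))$, where $f=\Phi\cdot H'(f)$. Uniformly in $x$,
$$f(x)=O(1/\nu),\qquad f'(x)=t\cos(\nu x)e^{-x^2/4}+O(1/\nu).$$
With $\hat M(y)=f'(y_1)$, the products of the Jacobians are
$$M_k=\begin{pmatrix}0&\hat M_{k-1}\\0&\hat M_k\end{pmatrix}.$$

For $k\ge1$, given the past, the first component of $Y_{k+1}$ is Gaussian with variance one and mean $O(1/\nu)$. Averaging over the fast phase shows that the conditional mean of $|\hat M(Y_{k+1})|^p$ converges, uniformly in the past, to
$$\mu_t(p)=\mathbb E\big|t\cos\Theta\;e^{-G^2/4}\big|^p\qquad(\nu\to\infty).$$
Here $\Theta$ is a uniform angle and $G$ is an independent standard normal variable. Hence $e^{\Lambda_t(p)}\to\mu_t(p)$, locally uniformly in $t$.

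Choose $t_0>0$ with $\mu_{t_0}(p_0)=1$. The strict Jensen inequality gives $\mu_{t_0}(p_0/2)<1$. Choose $0<t_-<t_0<t_+$ with $\mu_{t_+}(p_0/2)<1$. For large $\nu$,
$$\Lambda_{t_-}(p_0)<0<\Lambda_{t_+}(p_0),\qquad\Lambda_t(p_0/2)<0\quad\text{for all }t\in[t_-,t_+].$$
The argument at the start of the proof now applies. ∎

**Remark 2.** The third term in Theorem 2(iii) cannot be omitted. In the scalar family take $t=j=1$, so that $m=3$. Then $|T'(x)|\le C|A_K|(1+|A_Kx|^{-2/3})$, with $C$ depending only on $\sigma$. Thus $\Gamma_1(p)\to0$ as $A_K\to0$ for each $p<3/2$. It follows that $p_*\to3/2$ and $\kappa\to14/9$, whereas $2/p_*\to4/3$.

## VI. SUMMARY

For regular problems with $p_*>0$, the pathwise turnpike rate of the linear-quadratic case persists when $p_*>2$ and fails when $p_*<2$. The sharp exponent is $\max\{1,2/p_*\}$. Scalar problems obey a universal bound with exponent two, which is attained, while no universal exponent exists in the plane.

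We have not treated regular problems with $p_*=0$ or determined the exponent of nonregular problems in dimension $n\ge2$. Apart from the regular case $p_*>2$ and the scalar discontinuous case, our bounds also leave open factors of size $\eta^{o(1)}$.
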